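# The Separation Threshold of Relaxed K-means with Many Clusters and Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of $K$-means is a standard convex method for clustering. Its general guarantees for mixture models require a squared separation that grows linearly in the number of clusters $K$, and they restrict the traces of the noise covariances when these are unequal. We show that the first requirement is unavoidable and that the second can be removed. For $n$ points in $\mathbb R^p$ drawn from $K$ balanced spherical Gaussian clusters with equidistant centers, we find the sharp cutoff for exact recovery whenever $K^2\log n=o(\min\{n,p\})$. It agrees with the known cutoff for few clusters if and only if $K=o(\log n)$. For $K\gg\log n$ it equals $(2+o(1))\sigma^2K(1+2\sqrt{p/n})$, and below it the solution puts almost all of its mass on wrong pairs. For larger $K$ we locate the threshold up to a factor $\log n$. Our sufficient conditions hold under unknown noise that varies from point to point, once the dual potentials of an assignment problem are subtracted from the diagonal of the Gram matrix. This correction also gives exponentially small misclassification with no condition on the traces.

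**Keywords:** clustering, semidefinite programming, sharp threshold, heterogeneous noise, assignment problem

## 1 Introduction

The $K$-means criterion is the most common way to divide a dataset into groups. Let $Y\in\mathbb R^{n\times p}$ have rows $y_1,\dots,y_n$. A partition $S_1,\dots,S_K$ of $[n]$ with sizes $n_k$ is encoded by the matrix $P$ with $P_{ij}=1/n_k$ for $i,j\in S_k$ and zeros elsewhere. Minimizing the criterion amounts to maximizing $\langle YY^T,P\rangle$, which is NP-hard. The relaxation of Peng and Wei [20], known as *relaxed $K$-means*, is

$$
\max_{B\in\mathcal C}\ \langle G,B\rangle,\qquad 
\mathcal C=\{B\succeq0:\ B_{ij}\ge0,\ B\mathbf 1=\mathbf 1,\ \operatorname{tr}B=K\},\tag{1}
$$

where $G$ is $YY^T$, possibly with a corrected diagonal. It needs no initialization and no knowledge of the cluster sizes. A basic question is how far apart the clusters must be for it to find them.

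### 1.1 The role of the noise and of the number of clusters

We consider the mixture model

$$
y_i=\mu_k+\eta_i\quad\text{for } i\in S_k,\tag{2}
$$

with independent centered noise vectors $\eta_i$. From now on $P$ encodes the true partition. Write $\Delta_{kl}=\|\mu_k-\mu_l\|$, $\Delta=\min_{k\ne l}\Delta_{kl}$, $m=\min_k n_k$ and $L=\log n$. If $Y=X+E$ is the split into signal and noise, then

$$
YY^T=XX^T+XE^T+EX^T+H+\operatorname{diag}(r).\tag{3}
$$

Here $r_i=\|\eta_i\|^2$, and $H$ has zero diagonal and entries $H_{ij}=\langle\eta_i,\eta_j\rangle$.

Let $\sigma^2$, $\nu^2$ and $\gamma^2$ bound the operator norm, Frobenius norm and trace of the noise covariances, and set

$$
s^2=\min\{\Delta^2/\sigma^2,\ m\Delta^4/\nu^4\}.\tag{4}
$$

Giraud and Verzelen [12] proved that (1), with the diagonal correction of [7, 21] and a rounding step, misclassifies a fraction at most $e^{-cs^2}$ of the points when

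$$
s^2\gtrsim \frac nm\qquad\text{and}\qquad \Delta^2\gtrsim\frac{\sigma^2L+\sigma\gamma\sqrt L}{m}.\tag{5}
$$

Each condition leaves a question.

The first condition controls $H$, and for balanced clusters it requires $\Delta^2\gtrsim K\sigma^2$. With spherical noise and large samples, the spectral method of Vempala and Wang [22] needs only $\Delta^2\gtrsim\sigma^2(\sqrt{KL}+L)$. It is suggested in [12, Section 3.3] that this gap "is likely to be an artifact of the proof". The necessary condition for (1) found in [16] does not decide the matter, since it does not grow with $K$ when $p\ll m$. *Does relaxed $K$-means need the factor $K$?*

The second condition controls $\operatorname{diag}(r)$, which biases $K$-means when the noise is heterogeneous. It involves the trace $\gamma^2$, which can be arbitrarily large while $\sigma$ and $\nu$ stay bounded. *Can the bias be removed with no condition on the traces?*

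### 1.2 Our contributions

The answer to both questions is yes. Define

$$
A=\frac{n+2\sqrt{np}}{m},\qquad 
\Delta_*^2=\sigma^2\Big(2A+4L+4\sqrt{L^2+AL+Lp/m}\Big).\tag{6}
$$

For balanced clusters, $A=K(1+2\sqrt{p/n})$.

Our main result is that $\Delta_*^2$ is the sharp cutoff of relaxed $K$-means for balanced spherical Gaussian mixtures with $K^2L=o(\min\{n,p\})$. Above $(1+\varepsilon)\Delta_*^2$, the matrix $P$ is the unique solution for every arrangement of the centers (Corollary 3.3). Below $(1-\varepsilon)\Delta_*^2$, it is not a solution when the centers are equidistant (Theorem 3.4). If $K\gg L$, the fraction of the solution's mass on correct pairs drops from $1$ to $o(1)$ across the cutoff. For all $K\le n/L^3$ and $p\gg L$, the threshold is of order $\sigma^2\min\{A,\sqrt{p/L}\}$ up to a factor $L$.

For heterogeneous noise, we correct the diagonal by solving one linear program that has no tuning parameter (Algorithm 1). The corrected relaxation attains the rate $e^{-cs^2}$ under the first condition in (5) alone (Theorem 3.2). Each point may have its own noise distribution, and $\|\eta_i\|$ need not concentrate. For spherical noise with unknown levels $\sigma_i\le\sigma$, it succeeds above the same cutoff $\Delta_*^2$, with the same constants.

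### 1.3 Related work

Exact recovery by (1) was studied through dual certificates in [4, 14, 16], and partial recovery by this and related programs in [11, 12, 18]. Our identity (10) is a primal form of those certificates, and our proof of partial recovery follows the scheme of [11, 12]. Chen and Yang [8] identified

$$
\Delta_0^2=\sigma^2\Big(4L+4\sqrt{L^2+Lp/m}\Big)\tag{7}
$$

as the information-theoretic cutoff for few balanced spherical clusters. They showed that (1) attains it when $K\lesssim L/\log L$. Sharp results for two clusters appear in [19], and sharp partial recovery for isotropic mixtures with growing $K$ is studied in [23].

The closest converse is that of Li, Li, Ling, Strohmer and Wei [16]. It comes from the optimality conditions of (1) and involves the spread of one cluster at a time. We start from the same conditions, but test them against a high-rank projector spread over all clusters. This produces the factor $K$. For graph models, the behavior of semidefinite programs around $\log n$ communities was studied in [2, 13]. For $p\ge n$, Even, Giraud and Verzelen [10] give low-degree evidence that efficient methods need $\Delta^2\gtrsim\sigma^2\min\{K\sqrt{p/n},\sqrt p\}$, up to logarithms. Our converse concerns only (1). It is unconditional, has the exact constant, and applies in regimes where other efficient methods succeed.

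The bias caused by unequal noise has been handled by deleting the diagonal [1, 19] or by estimating $r_i$ from two selected neighbors [7, 21]. Li, Kluger and Landa [15] use the fact that the assignment problem is unaffected by offsets $r_i+r_j$. They select neighbors by two assignments and bound the average error of the resulting estimates of $r_i$. We use the same invariance, but we need a bound on the maximal error, which we obtain from the dual variables.

## 2 Relaxed K-means with an assignment-based correction

Write $x_i$ for the $i$th row of $X$. For $i\neq j$,

$$
\|y_i-y_j\|^2-r_i-r_j=\|x_i-x_j\|^2+2\langle x_i-x_j,\eta_i-\eta_j\rangle-2H_{ij}.\tag{8}
$$

The right side is near zero within a cluster and is never very negative. Thus $r$ nearly satisfies the constraints $u_i+u_j\le\|y_i-y_j\|^2$, and nearly saturates them within each cluster. We estimate $r$ by a feasible vector with the largest sum. This linear program is the dual of the assignment problem in which no point may be assigned to itself.

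> **Algorithm 1** (input: $y_1,\dots,y_n$ and $K$)
>
> 1. Let $\hat r$ maximize $\sum_iu_i$ over $u\in\mathbb R^n$, subject to $u_i+u_j\le\|y_i-y_j\|^2$ for all $i\ne j$.
> 2. Let $\hat B$ solve (1) with $G=YY^T-\operatorname{diag}(\hat r)$.
> 3. Cluster the rows of $\hat B$ with a constant-factor approximation algorithm for $K$-means, such as [3].

We now introduce the quantities that govern step 2. Let $Q=I-P$ and $q_k=\mathbf 1_{S_k}/n_k$. The notation $i\not\sim j$ means that $i\in S_k$ and $j\in S_l$ with $k\neq l$, and sums over $i\not\sim j$ run over ordered pairs. For such indices define

$$
\begin{gathered}
M_{il}=\Big(e_i-\frac{q_k+q_l}2\Big)^TG(q_k-q_l),\qquad 
\bar M_{kl}=\tfrac12(q_k-q_l)^TG(q_k-q_l),\\
T_{ij}=M_{il}+M_{jk}-\bar M_{kl}.
\end{gathered}\tag{9}
$$

When $G=YY^T$, the *margin* $M_{il}$ is half the amount by which the squared distance from $y_i$ to centroid $l$ exceeds that to its own centroid. Its average over $i\in S_k$ is $\bar M_{kl}$. Lemma B.1 shows that every $B\in\mathcal C$ satisfies

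$$
\langle G,P-B\rangle=\sum_{i\not\sim j}B_{ij}T_{ij}-\langle G,QBQ\rangle.\tag{10}
$$

We measure the error of $B$ by $\omega(B)=\sum_{i\not\sim j}B_{ij}$, the part of its total mass $n$ that lies on wrong pairs.

Identity (10) gives an informal explanation of the cutoff. Take $\sigma=1$. The cheapest way to move mass onto wrong pairs costs the smallest margin per unit, which is about $\Delta^2/2-\sqrt{2L(\Delta^2+2p/m)}$. Each unit moved frees $1/m$ of the trace. That trace can be spent on the top eigenvectors of $H$, for a gain of about $A$. Equating cost and gain gives (6).

## 3 Theoretical guarantees

We first give sufficient conditions under general noise, and then the converse. The proofs are in the appendices. The letters $c,C$ denote positive absolute constants that may change between occurrences. In asymptotic statements, $n\to\infty$, the number $\varepsilon\in(0,1)$ is fixed, and all other parameters may depend on $n$. We write "whp" for "with probability tending to one".

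**Assumption 1.** Model (2) holds with $K\ge2$, $m\ge3$ and $\Delta>0$. There are matrices $\Sigma_i\succeq0$ with $\|\Sigma_i\|_{\rm op}\le\sigma^2$ and $\|\Sigma_i\|_F\le\nu^2$ such that
$$
\mathbb E\,e^{\langle u,\eta_i\rangle}\le e^{u^T\Sigma_iu/2}\qquad\text{for all }u\in\mathbb R^p.
$$

This noise condition contains that of [12]. It does not ask for independent coordinates, or for a common distribution within a cluster. Step 1 of the algorithm is controlled by a deterministic lemma.

**Lemma 3.1.** *Let $m\ge3$ and $\delta>0$. Suppose that the quantity (8) is at least $-\delta$ for all $i\ne j$, and at most $\delta$ when $i$ and $j$ are in the same cluster. Then $\|\hat r-r\|_\infty\le2\delta(\log_2K+2)$.*

Under Assumption 1 we can take $\delta=C(\nu^2\sqrt L+\sigma^2L)$. This involves neither the traces nor the positions of the centers.

Let $\operatorname{err}$ be the fraction of misclassified points, minimized over relabelings. Set $\Lambda_0=n\sigma^2+\sqrt n\,\nu^2$ and $n_{\max}=\max_kn_k$.

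**Theorem 3.2.** *Under Assumption 1, Algorithm 1 has the following properties.*

*(a) If $s^2\ge Cn/m$, then $\mathbb E\operatorname{err}\le e^{-cs^2}+n^{-3}$.*

*(b) Let $\Lambda\ge\Lambda_0$ be a deterministic number such that $\lambda_{\max}(H)\le\Lambda$ whp. (The choice $\Lambda=C\Lambda_0$ always qualifies.) If*
$$
\frac{\Delta^2}2\ge(1+\varepsilon)\Big(\sqrt{2L\,(\sigma^2\Delta^2+2\nu^4/m)}+\frac\Lambda m\Big),\tag{11}
$$
*then whp $P$ is the unique maximizer in step 2.*

*(c) If $\Delta^2\ge C\,\frac{n_{\max}+L}{m}\,(\nu^2\sqrt L+\sigma^2L)$, then $P$ is the unique maximizer in step 2 with probability at least $1-n^{-3}$.*

Part (a) removes the second condition in (5). Part (c) is useful when there are very many clusters, because for balanced clusters of size $m\ge L$ its condition does not depend on $K$. Part (b) yields the cutoff.

**Corollary 3.3.** *Let $m\ge3$ and $\eta_i\sim\mathcal N(0,\sigma_i^2I_p)$ with unknown $\sigma_i\le\sigma$. If $\Delta^2\ge(1+\varepsilon)\Delta_*^2$, then whp $P$ is the unique maximizer in step 2. If all $\sigma_i$ equal $\sigma$, this conclusion and Theorem 3.2(c) also hold for $G=YY^T$.*

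The converse holds already in the simplest model.

**Assumption 2.** The $\eta_i$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors, and all $K\ge 2$ clusters have size $m=n/K\ge3$. The matrix $G$ is either $YY^T$ or the matrix in step 2.

**Theorem 3.4.** *Under Assumption 2, the following hold.*

*(a) Suppose that $K^2L=o(\min\{n,p\})$, that $\Delta_{kl}=\Delta$ for all $k\ne l$, and that $\Delta^2\le(1-\varepsilon)\Delta_*^2$. Then whp $P$ is not a maximizer of (1).*

*(b) If in addition $K/L\to\infty$, then whp every maximizer $\hat B$ satisfies $\omega(\hat B)\ge(1-o(1))n$.*

*(c) Suppose instead that $p/L\to\infty$ and $m\ge L^3$, with arbitrary centers. Let $\bar\Delta^2$ be the average of $\Delta_{kl}^2$ over $k\ne l$. If $\bar\Delta^2\le c\,\sigma^2\min\{A,\sqrt{p/L}\}$, then whp $P$ is not a maximizer of (1).*

Corollary 3.3 and part (a) together establish the sharp cutoff. To compare it with (7), note that $2A\sigma^2\le\Delta_*^2-\Delta_0^2\le4A\sigma^2$, while
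$$
A=\frac KL\cdot L+2\sqrt{\frac KL}\cdot\sqrt{\frac{Lp}m},\qquad \frac{\Delta_0^2}{\sigma^2}\asymp L+\sqrt{\frac{Lp}m}.
$$
Hence $\Delta_*/\Delta_0\to1$ if and only if $K=o(\log n)$.

In the range of part (c), put $\Theta=\sigma^2\min\{A,\sqrt{p/L}\}$. By Corollary 3.3 and Theorem 3.2(c), exact recovery holds for all centers once $\Delta^2\ge CL\Theta$. Since $p/L\to\infty$, rescaled independent Gaussian centers satisfy $\bar\Delta^2\le2\Delta^2$ whp, so recovery can fail at $\Delta^2=c\Theta$. The worst-case threshold therefore lies between $c\Theta$ and $CL\Theta$.

## 4 Examples

### 4.1 Many clusters and large samples

Under Assumption 2 with $K^2L\ll p\ll n$, the cutoff simplifies to
$$
\Delta_*=(1+o(1))\,\sigma\big(\sqrt{2\log n}+\sqrt{2\log n+2K}\big).
$$
Take $p=K^3$ and $n=K^{12}$. This satisfies the sample size condition $n\gtrsim p^3K^2\log(pK)$ under which [12] makes the comparison with [22]. The spectral method succeeds at $\Delta^2\asymp\sigma^2\sqrt{K\log K}$, whereas relaxed $K$-means needs $(2+o(1))K\sigma^2$. The gap is thus a property of the relaxation.

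### 4.2 Unbounded traces

Let $\eta_i\sim\mathcal N(0,\Sigma_i)$ with $\Sigma_i=\operatorname{diag}(1,t_ip^{-1/2},\dots,t_ip^{-1/2})$ and unknown $t_i\in[\frac12,1]$. Then $\sigma^2=1$ and $\nu^2\le\sqrt2$, so Theorem 3.2(a) applies once $\Delta^2\ge Cn/m$, in every dimension. The second condition in (5) requires $\Delta^2\gtrsim p^{1/4}\sqrt L/m$, which diverges with $p$.

## 5 Discussion

Two questions remain. When $K^2L$ is not small compared with $\min\{n,p\}$, our upper and lower bounds can differ by a factor $\log n$. Also, Theorem 3.4 describes the solution of (1) itself. It does not exclude that some further processing of $\hat B$ recovers the clusters below the cutoff.

## Appendix A: Proof of Lemma 3.1

Let $D_{ij}=\|y_i-y_j\|^2$, and let $\pi$ minimize $\sum_iD_{i\pi(i)}$ over permutations without fixed points. By duality for the assignment problem, this minimum equals the maximum of $\sum_i(u_i+u_i')$ subject to $u_i+u_j'\le D_{ij}$ for $i\neq j$. Since $D$ is symmetric, we may replace both $u$ and $u'$ by their average. Thus $\sum_iD_{i\pi(i)}=2\sum_i\hat r_i$, and feasibility forces $\hat r_i+\hat r_{\pi(i)}=D_{i\pi(i)}$ for every $i$.

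For $v=\hat r-r$, the hypotheses now give
$$
v_i+v_j\le\delta\ \text{ for } i\ne j\text{ in one cluster},\qquad v_i+v_{\pi(i)}\ge-\delta\ \text{ for all } i.
$$
Let $N(t)=|\{i:v_i>t\}|$ and take $t\ge\delta/2$. Each cluster contains at most one point with $v_i>t$, so $N(t)\le K$. The cluster of such a point contains at least two other points $j$. These satisfy $v_j<\delta-t$, and hence $v_{\pi(j)}>t-2\delta$. Because $\pi$ is injective,
$$
N(t-2\delta)\ge2N(t).
$$
If $N(\delta/2+2\delta h)\ge1$ for an integer $h\ge 0$, it follows that $2^h\le K$. Therefore $\max_iv_i\le\delta/2+2\delta(\log_2K+1)$. Finally, $\min_iv_i\ge-\delta-\max_iv_i$. ∎

## Appendix B: Supporting lemmas for Theorems 3.2 and 3.4

**Lemma B.1.** *Let $G$ be symmetric, $B\in\mathcal C$ and $\omega=\omega(B)$. Then (10) holds, and:*

*(i) $\operatorname{tr}(QB)\le\omega/m$ and $\|B-P\|_F^2\le2\omega/m$. In particular, $\omega=0$ only if $B=P$.*

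*(ii) For every $F\subseteq[n]$, we have $\sum_{i\not\sim j,\ i,j\in F}B_{ij}\le3|F|\,\omega/m$.*

*(iii) $\sum_{i,j}|(QBQ)_{ij}|\le(4+n_{\max}/m)\,\omega$.*

*Proof.* Let $G'=G-QGQ$. For $i\in S_k$ and $j\in S_l$, put $w=P(e_i-e_j)=q_k-q_l$. Then
$$
\tfrac12(e_i-e_j)^TG'(e_i-e_j)=(e_i-e_j)^TGw-\tfrac12w^TGw .
$$
This equals $T_{ij}$ if $k\ne l$ and $0$ if $k=l$. Since $I-B=\frac12\sum_{i,j}B_{ij}(e_i-e_j)(e_i-e_j)^T$, we get $\langle G',I-B\rangle=\sum_{i\not\sim j}B_{ij}T_{ij}$. In particular $\langle G',I-P\rangle=0$. Together with $QP=0$, this proves (10).

(i) The rows of $B$ sum to one, so
$$
\operatorname{tr}(QB)=K-\langle P,B\rangle=\sum_k\frac1{n_k}\sum_{i\in S_k,\,j\notin S_k}B_{ij}\le\frac\omega m .
$$
The eigenvalues of $B$ lie in $[0,1]$, so $\|B\|_F^2\le K$. Hence $\|B-P\|_F^2\le2K-2\langle P,B\rangle=2\operatorname{tr}(QB)$.

(ii) Let $f_k=\mathbf 1_{F\cap S_k}$ and $\phi_k=|F\cap S_k|/n_k\le|F|/m$, so that $Qf_k=f_k-\phi_k\mathbf 1_{S_k}$. Expanding and using $B_{ij}\ge0$,
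$$
f_k^TBf_l\le f_k^TQBQf_l+(\phi_k+\phi_l)\,\mathbf 1_{S_k}^TB\mathbf 1_{S_l}.
$$
Sum over $k\ne l$. As $QBQ\succeq0$, the first terms add up to at most $\mathbf 1_F^TQBQ\mathbf 1_F\le|F|\operatorname{tr}(QB)$. The second terms add up to at most $2|F|\omega/m$.

(iii) The matrix $Q$ is block diagonal and its columns have $\ell_1$ norm at most $2$. So the off-diagonal blocks of $QBQ$ contribute at most $4\omega$. The $k$th diagonal block is positive semidefinite, so it contributes at most $n_k$ times its trace. Now use (i). ∎

**Lemma B.2.** *Under Assumption 1, let $a\in\mathbb R^p$ and $w\in\mathbb R^n$ be deterministic, and let $t>0$. Then*
$$
\Pr\Big\{\Big\langle\eta_i,\ a+\sum_{j\ne i}w_j\eta_j\Big\rangle>\sqrt{2(\sigma^2\|a\|^2+\nu^4\|w\|^2)t}+\sigma^2\|w\|t\Big\}\le e^{-t},\tag{12}
$$
$$
\Pr\big\{|w^THw|>2\|w\|^2(\nu^2\sqrt t+\sigma^2t)\big\}\le2e^{-t}.\tag{13}
$$

*Proof.* We use the sub-gamma tail bound [6, Section 2.4]: if $\log\mathbb Ee^{\theta Z}\le\theta^2v/(2(1-b\theta))$ for $0<\theta<1/b$, then $\Pr\{Z>\sqrt{2vt}+bt\}\le e^{-t}$.

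Both random variables are affine in each $\eta_j$ separately. By Assumption 1, replacing the $\eta_j$ one at a time by $\Sigma_j^{1/2}g_j$, with independent standard Gaussian $g_j$, cannot decrease their moment generating functions. So it suffices to bound these functions for Gaussian noise.

For (12), let $W=\Sigma_i^{1/2}(\sum_{j\ne i}w_j^2\Sigma_j)\Sigma_i^{1/2}$. Then $\operatorname{tr}W\le\nu^4\|w\|^2$ and $\|W\|_{\rm op}\le b^2$, where $b=\sigma^2\|w\|$. Integrating out $g_j$ for $j\ne i$ leaves
$$
\log\mathbb E\exp\Big(\theta\langle\Sigma_i^{1/2}a,g_i\rangle+\tfrac{\theta^2}2g_i^TWg_i\Big)\le\frac{\theta^2(\sigma^2\|a\|^2+\operatorname{tr}W)}{2(1-b^2\theta^2)},
$$
and $1-b^2\theta^2\ge1-b\theta$.

For (13), take $\|w\|=1$. The variable is a Gaussian quadratic form whose matrix has blocks $w_iw_j\Sigma_i^{1/2}\Sigma_j^{1/2}$ for $i\ne j$ and zero diagonal blocks. This matrix has trace zero and Frobenius norm at most $\nu^2$. It is a difference of two positive semidefinite matrices of norm at most $\sigma^2$, so its norm is at most $\sigma^2$. The log moment generating function is therefore at most $\theta^2\nu^4/(1-2\sigma^2|\theta|)$. ∎

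Set $\tau=\nu^2\sqrt L+\sigma^2L$. For $i\in S_k$ and $l\ne k$, define
$$
\zeta_{il}=\Big\langle\eta_i,\ \mu_k-\mu_l+\sum_{j\ne i}(q_k-q_l)_j\,\eta_j\Big\rangle,\qquad v_{kl}=\sigma^2\Delta_{kl}^2+\frac{2\nu^4}m.
$$
Let $s_{kl}^2$ be given by (4) with $\Delta_{kl}$ in place of $\Delta$. Then $v_{kl}\le3\Delta_{kl}^4/s_{kl}^2$ and $\|q_k-q_l\|^2\le2/m$. So (12) implies
$$
\Pr\{\zeta_{il}<-x\Delta_{kl}^2\}\le\exp\big(-c\min\{x,x^2\}\,s_{kl}^2\big),\qquad x>0.\tag{14}
$$

**Lemma B.3.** *Under Assumption 1, the matrix of step 2 is $G=XX^T+XE^T+EX^T+H+V$ with $V$ diagonal. On an event $\Omega$ of probability at least $1-n^{-3}$, for all indices,*
$$
|H_{ij}|\le C\tau,\quad\|H\|_{\rm op}\le C\Lambda_0,\quad\|V\|_{\rm op}\le C\tau L,\quad|\zeta_{il}|\le C(\sigma\Delta_{kl}\sqrt L+\tau),
$$
$$
\big|M_{il}-\tfrac12\Delta_{kl}^2-\zeta_{il}\big|+\big|\bar M_{kl}-\tfrac12\Delta_{kl}^2\big|\le R_{kl}:=C\Big(\sigma\Delta_{kl}\sqrt{L/m}+\frac{\tau L}m\Big).
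$$
*If all $\eta_i\sim\mathcal N(0,\sigma^2I_p)$, the same holds for $G=YY^T-\sigma^2pI$.*

*Proof.* The bounds on $H_{ij}$ and $\zeta_{il}$ follow from (12) with $t=CL$ and a union bound. The bound on $\|H\|_{\rm op}$ follows from (13) with $t=Cn$, applied on a $1/4$-net of the unit sphere of size at most $9^n$.

Let $\bar\eta_k=E^Tq_k$. Further union bounds give
$$
|\langle x_i-x_j,\eta_i-\eta_j\rangle|\le C\sigma\|x_i-x_j\|\sqrt L,\qquad|\langle\bar\eta_k,\mu_k-\mu_l\rangle|\le C\sigma\Delta_{kl}\sqrt{L/m},
$$
and $|w^THw|\le C\tau/m$ for every $w$ of the form $q_k$ or $q_k-q_l$. Completing the square in (8) shows that Lemma 3.1 applies with $\delta=C\tau$. This bounds $V=\operatorname{diag}(r-\hat r)$.

With $w=q_k-q_l$, expanding (9) gives
$$
\begin{aligned}
M_{il}&=\tfrac12\Delta_{kl}^2+\zeta_{il}-\langle\bar\eta_l,\mu_k-\mu_l\rangle-\tfrac12\big(q_k^THq_k-q_l^THq_l\big)+O(\|V\|_{\rm op}/m),\\
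\bar M_{kl}&=\tfrac12\Delta_{kl}^2+\langle\bar\eta_k-\bar\eta_l,\mu_k-\mu_l\rangle+\tfrac12w^T(H+V)w .
\end{aligned}
$$
The bound by $R_{kl}$ follows. For the last claim, $V=\operatorname{diag}(r_i-\sigma^2p)$, which has norm at most $C\tau$ by chi-square concentration. ∎

We record three consequences. Since $QX=0$, we have $QGQ=Q(H+V)Q$. On $\Omega$,
$$
\big|T_{ij}-\tfrac12\Delta_{kl}^2-\zeta_{il}-\zeta_{jk}\big|\le2R_{kl}.\tag{15}
$$
Finally, the definitions of $\tau$ and $\Lambda_0$ give
$$
\tau L\le \frac{CL^2}{\sqrt n}\Lambda_0,\qquad R_{kl}\le \frac{CL^2}{\sqrt n}\Big(\Delta_{kl}^2+\frac{\Lambda_0}m\Big).\tag{16}
$$

## Appendix C: Proof of Theorem 3.2

**Part (a).** Suppose $s^2\ge C_0n/m$ with $C_0\ge1$. Then $\Lambda_0/m\le2\Delta^2/\sqrt{C_0}$ and $\sigma^2L/m\le\Delta^2/C_0$. For $C_0$ large, on $\Omega$ we therefore have $2R_{kl}+\|H+V\|_{\rm op}/m\le\Delta_{kl}^2/4$.

Let $\beta_{il}=\sum_{j\in S_l}\hat B_{ij}\in[0,1]$ and $\hat\omega=\omega(\hat B)$. Below, $k$ is the cluster of $i$. By (10), (15), Lemma B.1(i) and the symmetry of $\hat B$,
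$$
0\ge\langle G,P-\hat B\rangle\ge\sum_i\sum_{l\ne k}\beta_{il}\big(\tfrac14\Delta_{kl}^2+2\zeta_{il}\big).
$$
It follows that $\Delta^2\hat\omega/8\le\sum_i\sum_{l\ne k}(-2\zeta_{il}-\Delta_{kl}^2/8)_+$. By (14), each summand has expectation at most $C\Delta_{kl}^2s_{kl}^{-2}e^{-cs_{kl}^2}$. This is at most $C\Delta^2s^{-2}e^{-cs^2}$, because $s_{kl}^2/\Delta_{kl}^2$ is nondecreasing in $\Delta_{kl}$. Since $K\le n/m\le s^2$,
$$
\mathbb E[\hat\omega\mathbf 1_\Omega]\le Cne^{-cs^2}.
$$

It remains to analyze the rounding. Let $\tilde B$ replace each row of $\hat B$ by its centroid from step 3. As $P$ has $K$ distinct rows, $\|\tilde B-\hat B\|_F\le C\|P-\hat B\|_F$. Thus $\|\tilde B-P\|_F^2\le C\hat\omega/m$.

Call $i$ *bad* if row $i$ of $\tilde B-P$ has norm at least $n^{-1/2}$, and *good* otherwise. The number of bad points is $b\le Cn\hat\omega/m$. Rows of $P$ from different clusters are at distance $(1/n_k+1/n_l)^{1/2}\ge2n^{-1/2}$. Hence good points from different clusters get different labels. If $b<m$, every cluster has a good point. As there are only $K$ labels, all good points are then correctly classified. In either case, $\operatorname{err}\le b/m$. Therefore
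$$
\mathbb E\operatorname{err}\le C(n/m)^2e^{-cs^2}+n^{-3}.
$$
For $C_0$ large, the prefactor is absorbed by decreasing $c$.

**Part (b).** Condition (11) and $\Lambda\ge\Lambda_0$ give $s^2\ge\max\{8L,2n/m\}$ and $\Lambda/m\le\Delta^2/2$. With $\xi_{kl}=\sqrt{2Lv_{kl}}$, they also give
$$
\xi_{kl}+\Lambda/m\le\big(\tfrac12-\tfrac\varepsilon4\big)\Delta_{kl}^2,\qquad\xi_{kl}\le\tfrac12\Delta_{kl}\Delta.\tag{17}
$$

*Step 1: bound all margins.* Apply (12) to each $-\zeta_{il}$ with $t=L+\log K+\sqrt L$. With probability at least $1-e^{-\sqrt L}$, for all $i$ and $l$,
$$
\zeta_{il}\ge-\xi_{kl}-\Delta_{kl}^2\sqrt{6(\log K+\sqrt L)/s^2}-C\sigma^2L/\sqrt m.
$$
The middle term is $o(\Delta_{kl}^2)$ because $s^2\ge\max\{8L,2K\}$. The last term is $O(\Delta^2\sqrt{L/n})$ because $\Delta^2/\sigma^2\ge s^2\ge4\sqrt{Ln/m}$. Thus $\zeta_{il}\ge-\xi_{kl}-o(\Delta_{kl}^2)$, uniformly in $i$ and $l$.

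*Step 2: few margins are atypical.* Let $F$ be the set of $i$ such that $\zeta_{il}<-\varepsilon\Delta_{kl}^2/8$ for some $l$. By (14),
$$
\mathbb E|F|/m\le(n/m)^2e^{-c\varepsilon^2s^2}\le s^4e^{-c\varepsilon^2s^2}\to0.
$$
So $|F|=o(m)$ whp.

*Step 3: compare $P$ with any $B\in\mathcal C$.* Let $\lambda=\Lambda+\|V\|_{\rm op}$. By (15) and (16), on $\Omega$,
$$
T_{ij}-\lambda/m=\tfrac12\Delta_{kl}^2+\zeta_{il}+\zeta_{jk}-\Lambda/m+o(\Delta_{kl}^2).
$$
Take $n$ large. If $i\notin F$ or $j\notin F$, Step 1 and (17) bound this below by $(\varepsilon/8-o(1))\Delta_{kl}^2\ge\varepsilon\Delta^2/10$. For all pairs, they bound it below by $\Delta_{kl}^2/4-\Delta_{kl}\Delta-\Delta^2/2\ge-\frac32\Delta^2$. By (10) and Lemma B.1(i)–(ii), whp every $B\in\mathcal C$ satisfies
$$
\langle G,P-B\rangle\ge\sum_{i\not\sim j}B_{ij}\Big(T_{ij}-\frac\lambda m\Big)\ge\Delta^2\,\omega(B)\Big(\frac\varepsilon{10}-\frac{6|F|}m\Big).
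$$
The right side is positive unless $B=P$.

**Part (c).** On $\Omega$, the hypothesis, (15) and the bound on $|\zeta_{il}|$ give $T_{ij}\ge\Delta^2/4$ for all $i\not\sim j$. By Lemma B.1(i) and (iii),
$$
\langle H+V,QBQ\rangle\le C\tau\Big(4+\frac{n_{\max}}m\Big)\omega(B)+\frac{C\tau L}m\,\omega(B)\le\frac{\Delta^2}8\,\omega(B),
$$
provided that the constant in the hypothesis is large. So (10) is positive unless $B=P$. ∎

## Appendix D: Proof of Corollary 3.3

We use the following bound [9, Theorem II.13]. The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ all lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$, with probability at least $1-2e^{-t^2/2}$.

Rescale so that $\sigma=1$ and $\nu^2=\sqrt p$. Write $E=DE_0$, with $D=\operatorname{diag}(\sigma_i)$ and $E_0$ standard Gaussian. Then $H=DH_0D$, where $H_0$ is the off-diagonal part of $E_0E_0^T$. Since $\operatorname{tr}H_0=0$, we have $\lambda_{\max}(H_0)\ge0$, and so $\lambda_{\max}(H)\le\lambda_{\max}(H_0)$. Whp every diagonal entry of $E_0E_0^T$ is at least $p-C\sqrt{pL}$. Therefore whp
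$$
\lambda_{\max}(H)\le\big(\sqrt n+\sqrt p+\sqrt{2L}\big)^2-p+C\sqrt{pL}=(1+o(1))\,mA.\tag{18}
$$

Define
$$
\rho(x)=\frac{x/2}{\sqrt{2L(x+2p/m)}+A}.\tag{19}
$$
Solving a quadratic equation shows that $\rho(\Delta_*^2)=1$. Also, $\rho(x)/\sqrt x$ is nondecreasing. Hence $\rho(\Delta^2)\ge\sqrt{1+\varepsilon}$. For large $n$, condition (11) then holds with $\varepsilon/4$ in place of $\varepsilon$ and with $\Lambda$ given by (18). This proves the first claim.

Subtracting a multiple of $I$ from $G$ does not change the maximizers of (1). The second claim therefore follows from the last sentence of Lemma B.3, since Appendix C uses no other property of $G$. ∎

## Appendix E: Supporting lemmas for Theorem 3.4

Let $\bar M$ be the average of all margins $M_{il}$. For balanced clusters it is also the average of the $\bar M_{kl}$.

**Lemma E.1.** *Let all clusters have size $m\ge 3$, and suppose that $P$ maximizes (1). Then there is a number $\ell\le\min_{i,l}M_{il}$ such that every orthogonal projector $\Pi=Q\Pi Q$ of rank $d\ge1$ satisfies*
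$$
\frac{\langle G,\Pi\rangle}{dm}\le\ell+\kappa(\bar M-\ell),\qquad\text{where }\ \kappa=\frac{nK}d\max_{i\not\sim j}|\Pi_{ij}|.
$$

*Proof.* For $t=(K-1)/(n-1)$, the matrix $(1-t)\mathbf 1\mathbf 1^T/n+tI$ is feasible, positive definite and entrywise positive. So Slater's condition holds. Hence there are $\lambda\in\mathbb R$, $\alpha\in\mathbb R^n$ and a symmetric, entrywise nonnegative matrix $N$ with
$$
Z:=\lambda I+\alpha\mathbf 1^T+\mathbf 1\alpha^T-N-G\succeq0,\qquad\langle Z,P\rangle=\langle N,P\rangle=0.
$$
Thus $Zq_k=0$ for every $k$, and $N$ vanishes on the diagonal blocks.

For $i\in S_k$, multiply $Z$ by $(e_i-(q_k+q_l)/2)^T$ on the left and by $q_k-q_l$ on the right. Both vectors are orthogonal to $\mathbf 1$, so the terms in $\alpha$ vanish. With $\ell=\lambda/m$, we obtain
$$
M_{il}=\ell+(Nq_l)_i\ge\ell.
$$
Summing over $i$ and $l$ gives $\sum_{i,j}N_{ij}=mn(K-1)(\bar M-\ell)\le n^2(\bar M-\ell)$. Since $\Pi\mathbf 1=0$,
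$$
0\le\langle Z,\Pi\rangle\le\lambda d-\langle G,\Pi\rangle+n^2(\bar M-\ell)\max_{i\not\sim j}|\Pi_{ij}|.
$$
Divide by $dm$ and use $n^2/m=nK$. ∎

**Lemma E.2.** *Under Assumption 2 with $\sigma=1$, suppose $p/L\to\infty$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $QEE^TQ$, and let $\Pi_d$ project onto its top $d$ eigenvectors. Each of the following holds whp, for deterministic $d$.*

*(i) If $L\le d\le\min\{n-K,p\}$, then $\max_{i,j}\big|(\Pi_d)_{ij}-\frac d{n-K}Q_{ij}\big|\le C\sqrt{dL}/n$.*

*(ii) If $K=o(n)$ and $d=o(\min\{n,p\})$, then $\lambda_d-p\ge(1-o(1))\,mA$.*

*(iii) For some $d$ with $c\min\{n,p\}\le d\le\min\{n-K,p\}$, we have $\lambda_d-p\ge c\,mA$.*

*Proof.* Let $n'=n-K\ge2n/3$. On the range of $Q$, the matrix $QEE^TQ$ is an $n'\times n'$ Wishart matrix $W$ with $p$ degrees of freedom.

(i) By rotational invariance, the range of $\Pi_d$ is a uniformly random subspace of the range of $Q$. For a fixed unit vector $x$ in the range of $Q$, the variable $x^T\Pi_dx$ is distributed as $\sum_{h\le d}g_h^2/\sum_{h\le n'}g_h^2$, with independent standard Gaussian $g_h$. By chi-square concentration, it is within $C\sqrt{dL}/n$ of $d/n'$ with probability at least $1-n^{-3}$. Apply this in the directions $Q(e_i\pm e_j)$ and polarize.

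(ii) It suffices to treat subsequences along which $n'/p\to\beta\in[0,\infty]$. Suppose first that $\beta<\infty$. The empirical spectral distribution of $(W-pI)/\sqrt{n'p}$ converges weakly, in probability, to a law with mean $0$ and variance $1$. The support of this law lies in $[-2,2+\sqrt\beta]$ and contains $2+\sqrt\beta$. For $\beta>0$ this is the Marchenko–Pastur theorem [17], and for $\beta=0$ it is the semicircle theorem of Bai and Yin [5]. Since $d=o(n')$, whp
$$
\lambda_d-p\ge(2+\sqrt\beta-o(1))\sqrt{n'p}=(1-o(1))\,mA.
$$
If $\beta=\infty$, the singular value bound of Appendix D gives $\lambda_p\ge(1-o(1))n$, while $p=o(n)$ and $mA=(1+o(1))n$.

(iii) If $n'\ge16p$, take $d=p$. The singular value bound gives $\lambda_p\ge n'/2$ whp, which suffices. Otherwise, every subsequential limit law above has mean $0$, variance $1$ and support in $[-2,6]$. Its positive part therefore has mean at least $1/12$, so it gives mass at least $1/144$ to $(1/24,\infty)$. Take $d=\lfloor n'/150\rfloor$. Then whp $\lambda_d-p\ge\sqrt{n'p}/24\ge c\,mA$. ∎

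## Appendix F: Proof of Theorem 3.4

Rescale so that $\sigma=1$ and $\nu^2=\sqrt p$. In the uncorrected case, replace $G$ by $YY^T-pI$. In both cases Lemma B.3 applies. Together with chi-square concentration of the $r_i$, it shows that whp
$$
G=YY^T-pI+V',\qquad V'\text{ diagonal},\qquad\|V'\|_{\rm op}\le C\tau L=o(mA).
$$
The last step uses (16) and $\Lambda_0\le mA$. All estimates below hold whp. For $d$ as in Lemma E.2(i), the projector $\Pi_d$ satisfies
$$
\frac{\langle G,\Pi_d\rangle}{dm}\ge\frac{\lambda_d-p}m-o(A),\qquad\kappa\le CK\sqrt{L/d}.\tag{20}
$$

**Part (a).** Choose $d$ with $K^2L\ll d\ll\min\{n,p\}$. By (20) and Lemma E.2(ii), we have $\kappa=o(1)$ and $\langle G,\Pi_d\rangle/(dm)\ge(1-o(1))A$.

Put $\xi=\sqrt{2L(\Delta^2+2p/m)}$ and $U=\xi+A$. The properties of (19) give $\rho(\Delta^2)\le\sqrt{1-\varepsilon}$, that is,
$$
\Delta^2/2\le\sqrt{1-\varepsilon}\;U.\tag{21}
$$
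By Lemma B.3 and (16), $\bar M_{kl}=\Delta^2/2+o(U)$ uniformly in $k,l$. We claim that
$$
\min_{i,l}M_{il}\le\Delta^2/2-\xi+o(U).\tag{22}
$$

Suppose first that $K\ge L^2$. Since $A\ge K$ and $A\ge2\sqrt{Kp/m}$, we have $\xi\le\sqrt{L/K}\,(\Delta\sqrt{2A}+A)=o(U)$. So (22) follows from $\min M_{il}\le\bar M$.

Suppose next that $K<L^2$, so that $\log m=(1-o(1))L$. Write $\bar y_k=Y^Tq_k$. For $i\in S_1$,
$$
M_{i2}-\bar M_{12}=(e_i-q_1)^TG(q_1-q_2)=\langle y_i-\bar y_1,\bar y_1-\bar y_2\rangle+o(A),
$$
because $(e_i-q_1)^T(q_1-q_2)=0$. The Gaussian residuals $y_i-\bar y_1$ are independent of $\bar y_1-\bar y_2$. Given this vector, the inner products are jointly distributed as $\|\bar y_1-\bar y_2\|(g_i-\bar g)$, where $g_1,\dots,g_m$ are independent standard Gaussians with mean $\bar g$. We have $\min_i(g_i-\bar g)=-(1+o(1))\sqrt{2L}$. Also, $\|\bar y_1-\bar y_2\|^2$ has mean $\Delta^2+2p/m$ and variance at most $4/p$ times the square of this mean. The smallest inner product is therefore $-(1+o(1))\xi$, which proves (22).

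If $P$ were a maximizer, Lemma E.1 and (22) would give
$$
(1-o(1))A\le(1-\kappa)\min_{i,l}M_{il}+\kappa\bar M\le\Delta^2/2-\xi+o(U).
$$
This says that $\Delta^2/2\ge(1-o(1))U$, which contradicts (21).

**Part (b).** Now $\Delta_*^2=(2+o(1))A$, so $A-\Delta^2/2\ge(\varepsilon-o(1))A$. By (12),
$$
\max_{i,l}|\zeta_{il}|\le C(\xi+L)\le CA\sqrt{L/K}=o(A).
$$
Hence (15) and (16) give $T_{ij}=\Delta^2/2+o(A)$ uniformly over $i\not\sim j$.

With $d$ as in part (a), let
$$
B_0=\frac{\mathbf 1\mathbf 1^T}n+\frac{K-1}d\,\Pi_d.
$$
This matrix is positive semidefinite and has unit row sums and trace $K$. By Lemma E.2(i) and $Q_{ij}\ge-1/m$, its entries are at least $n^{-1}\big(1-CK^2/n-CK\sqrt{L/d}\big)>0$. So $B_0\in\mathcal C$. Since $\Pi_d\mathbf 1_{S_k}=0$ for every $k$, we have $\omega(B_0)=n(1-1/K)$. By (10),
$$
\langle G,B_0-P\rangle\ge n\big(A-\Delta^2/2-o(A)\big).
$$
On the other hand, (10), (18) and Lemma B.1(i) give, for every $B\in\mathcal C$,
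$$
\langle G,B-P\rangle\le\omega(B)\big(A-\Delta^2/2+o(A)\big).
$$
A maximizer $\hat B$ has value at least that of $B_0$. Therefore $\omega(\hat B)\ge(1-o(1))n$.

**Part (c).** Let $\Theta=\min\{A,\sqrt{p/L}\}$. Since $m\ge L^3$ and $p\ge L$ for large $n$, we have $\tau L/m\le C\sqrt p\,L^{3/2}/m=o(\Theta)$. Lemma B.3 and the inequality $C\Delta_{kl}\sqrt{L/m}\le\frac12\Delta_{kl}^2+C^2L/m$ give
$$
\bar M\le\bar\Delta^2+o(\Theta).
$$

Suppose that $P$ is a maximizer, and let $\ell\le\bar M$ be as in Lemma E.1. First take $\Pi=Q$, for which $\kappa=0$. The variable $\|QE\|_F^2$ is chi-square with $(n-K)p$ degrees of freedom, so
$$
\ell\ge\frac{\|QE\|_F^2-(n-K)p}{(n-K)m}-\frac{\|V'\|_{\rm op}}m\ge-\frac{C\tau L}m=-o(\Theta).
$$
Next take $\Pi=\Pi_d$, with $d$ from Lemma E.2(iii). By (20) and Lemma E.1,
$$
cA\le\ell+\kappa(\bar M-\ell)\le(1+\kappa)\big(\bar\Delta^2+o(\Theta)\big),\qquad\kappa\le CK\sqrt{L/\min\{n,p\}}.
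$$
Since $A\sqrt{\min\{n,p\}}\ge K\sqrt p$, we have $A/(1+\kappa)\ge c\Theta$. Thus $\bar\Delta^2\ge c_1\Theta$ for large $n$, with $c_1>0$ an absolute constant. Taking the constant in the theorem smaller than $c_1$ gives a contradiction. ∎
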